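# ON OPTION PRICE BOUNDS FROM MOMENTS AT SEVERAL MATURITIES: POLYNOMIAL TIME WITHOUT A SEMIDEFINITE FORMULATION

Claude

*Autonomous unpublished manuscript*

Bertsimas and Popescu showed that the best-possible bound on an option price, given $n$ moments of the stock price at one date, is the value of a semidefinite optimization problem. We ask what remains of this theorem when moments are known at several dates, which the martingale condition ties together. Efficient computation survives. For one stock and European claims with continuous piecewise polynomial payoffs, we compute best-possible bounds to accuracy $\varepsilon$ in time polynomial in the number of dates, the number of moments, the input length, and $\log(1/\varepsilon)$. The data must be consistent by a given margin, and either the price must be capped or the highest moment must be given at the last date. The semidefinite formulation does not survive. With two dates and $n\ge 6$ moments at each, the consistent data are not the projection of any semidefinite feasible region. Moreover, no semidefinite problem with the moments as objective coefficients or right-hand sides returns the best upper bound on a call expiring at the first date. When negative prices are allowed, the closure of the consistent two-date data has a semidefinite description exactly when $n\le5$.

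## 1. INTRODUCTION

How much do the moments of a stock price say about the prices of options on the stock? For a single date the answer is complete. Lo (1987) treated the mean and the variance, and Bertsimas and Popescu (2002) reduced the problem with any number of moments to one semidefinite optimization problem. Variance, skewness, and kurtosis, however, come with a term structure, and absence of arbitrage links the dates. Two questions arise when moments are given at several dates:

(1) Can best-possible bounds still be computed in polynomial time, as the number of dates grows?

(2) Are they still the values of a semidefinite optimization problem?

For one date, Question (1) was settled by answering Question (2). We show that for several dates the two questions have opposite answers.

Bounds with several maturities have mostly been studied for other kinds of data. Strassen (1965) characterizes the marginal laws of martingales, and Beiglböck et al. (2013) develop the corresponding price bounds. Bertsimas and Bushueva (2006) and Davis and Hobson (2007) treat finitely many call prices. Closest to our problem is Primbs (2010), who derives semidefinite relaxations from dynamic hedges and piecewise polynomial data. Henrion et al. (2021) study hierarchies of relaxations for several assets. Closest to our algorithm is Kahalé (2017), who combines an outer convex problem with backward induction over a finite set of prices; see also Guo and Obłój (2019). Methods that visit every point of a price grid have a cost that grows as a power of $1/\varepsilon$. We know of no earlier algorithm that is polynomial in both the number of dates and $\log(1/\varepsilon)$, and of no earlier treatment of Question (2).

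To formulate the problem, take the interest rate to be zero. The prices $X_1,\dots,X_T$ form a martingale with values in an interval $I$. We consider claims

$$F_i=\sum_{t=1}^T f_{it}(X_t),\qquad i=0,1,\dots,m,$$

where the $f_{it}$ are continuous piecewise polynomials of degree at most $n$, and we require finite $n$th moments. These claims include powers, calls, puts, and calendar spreads. The present price is the value of the claim $X_1$. The best upper bound on the price of $F_0$ is

$$Z(q)=\sup\{E[F_0]\ :\ X\text{ a martingale in }I,\ \ E[F_i]=q_i,\ i=1,\dots,m\}.\tag{1}$$

Lower bounds follow by negating $F_0$. We call $q$ *consistent* if Problem (1) is feasible, and we write $\mathcal Q$ for the set of consistent data. Mixtures of martingale laws are martingale laws, so $\mathcal Q$ is convex and $Z$ is concave.

The dates cannot be treated one at a time, or even two at a time. Let the mean be $4$, put $Y_t=X_t-4$, and prescribe the second, third, and fourth moments of $Y_1,Y_2,Y_3$ as

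$$(1,0,1),\qquad(2,0,18),\qquad(9,0,81).$$

Then $Y_1=\pm1$ and $Y_3=\pm3$, so Dates 1 and 3 are consistent. Dates 1 and 2 are consistent: with probability $1/15$ make a fair jump to $\pm4$, and otherwise stay. The at-the-money call at Date 2 then costs $3/5$. Dates 2 and 3 are also consistent, but they force $|Y_2|\le3$ and $E[Y_2^2(9-Y_2^2)]=0$. Hence $Y_2\in\{0,\pm3\}$, and the same call must cost $1/3$. The three dates together are inconsistent, because $E|Y_2|=2/3<E|Y_1|$.

Our results are organized as follows.

1. In §2 we answer Question (1) affirmatively, under the assumptions of Theorem 1. The main step is a polynomial bound on the number of pieces of an iterated convex envelope. It lets us perform exact backward induction on an exponentially fine grid.

2. In §3 we answer Question (2) negatively for two dates and $n\ge6$ moments. For a call expiring at the first date, this holds even if the formulation need only be correct in the interior of $\mathcal Q$.

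3. In §4 we give an explicit semidefinite description for two dates and four moments on the real line. On the line, six moments is the exact threshold.

## 2. BOUNDS IN POLYNOMIAL TIME

In this section all coefficients and breakpoints are rational and written in binary. We denote the $i$th unit vector by $e_i$.

**THEOREM 1 (COMPUTATION OF OPTIMAL BOUNDS).** *Suppose that either*

*(a) $I=[0,K]$ with $K$ rational, or*

*(b) $I=[0,\infty)$, $n\ge2$, and $F_m=X_T^n$.*

*Let rational $q$ and $r,\varepsilon\in(0,1)$ be given, with $q\pm re_i\in\mathcal Q$ for all $i$. Then $Z(q)$ can be computed within $\varepsilon$ in time polynomial in $T$, $m$, $n$, the input length, $\log(1/r)$, and $\log(1/\varepsilon)$.*

The assumption on $q$ is the usual interior condition for strong duality in moment problems. It requires that redundant data, such as the common mean of the $X_t$, be listed only once.

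### 2.1. Backward Induction

Let $I=[0,K]$, and write $\operatorname{conv}V$ for the largest convex minorant of $V$. Given continuous functions $p_1,\dots,p_T$, define

$$\phi_{T+1}=0,\qquad V_t=p_t+\phi_{t+1},\qquad \phi_t=\operatorname{conv}V_t.\tag{2}$$

The following fact is standard.

**LEMMA 1.** *The minimum of $E[\sum_t p_t(X_t)]$ over martingales in $[0,K]$ equals $\min V_1$.*

PROOF. Jensen's inequality gives $E[V_{t+1}(X_{t+1})]\ge E[\phi_{t+1}(X_t)]$. Summing over $t$ gives the lower bound. For equality, start at a minimizer of $V_1$. At date $t$, stay in place if $V_t=\phi_t$ at the current price. Otherwise make a fair jump to the ends of the component of $\{V_t>\phi_t\}$ containing that price, on which $\phi_t$ is affine. □

Replace each $p_t$ by its linear interpolant at the points $jK/N$, $j=0,\dots,N$. If $L$ is a common Lipschitz constant, the minimum changes by at most $TLK/N$. Recursion (2) then acts on functions on the grid, which we identify with $\{0,\dots,N\}$. We will carry it out in time polynomial in $\log N$.

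### 2.2. The Number of Pieces

Each convex envelope may cut each existing piece into several, so a direct count is exponential in $T$. We show that the growth at each date is only additive.

For a grid function $f$ and $0<j<N$, let $Df(j)=f(j-1)-2f(j)+f(j+1)$. A *switch* of $f$ is a pair $\{j,j+1\}$ at which exactly one of the two values of $Df$ is negative. Put

$$P_{tu}=p_t+\dots+p_u,\qquad P_{t,t-1}=0,$$

and let $\sigma$ bound the number of switches of every $P_{tu}$.

Suppose the original $p_t$ have degree at most $n$ and $S$ breakpoints in total. Apart from at most $2S$ grid points, $DP_{tu}$ is then a polynomial of degree at most $n$ on each of at most $S+1$ intervals. Hence we may take $\sigma=O(n(S+1))$, independently of $N$.

A *description* of $f$ at date $t$ consists of *marks* $0=c_0<\dots<c_M=N$ and a *label* $u\in\{t-1,\dots,T\}$ for each *cell* $[c_{l-1},c_l]$, subject to two conditions:

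(D1) On a cell with label $u$, the function $f-P_{tu}$ is affine.

(D2) Each mark $c\ne0,N$ belongs to a cell whose label $u$ satisfies $Df(c)\ge DP_{tu}(c)$.

**PROPOSITION 1.** *Every $V_t$ and every $\phi_t$ has a description at date $t$ with at most $1+\sigma T(T+1)$ cells.*

PROOF. The function $\phi_{T+1}$ is described by one cell with label $T$. A description of $\phi_{t+1}$ at date $t+1$ is also a description of $V_t$ at date $t$. It therefore suffices to pass from $V=V_t$ to $\phi=\phi_t$ while adding at most $2\sigma(T-t+1)$ marks.

Call $j$ a *contact point* if $V(j)=\phi(j)$. A *bridge* is an interval $[a,b]$ between consecutive contact points with $b-a\ge2$. Delete the marks in the interior of each bridge, mark its endpoints, and give it the label $t-1$. Every other new cell lies in an old cell and inherits its label.

Condition (D1) holds because $\phi$ is affine on bridges and equals $V$ elsewhere. At an endpoint of a bridge, (D2) holds because $D\phi\ge0=DP_{t,t-1}$. Any other interior mark is an old mark whose two neighbors are contact points. There $D\phi=DV$ and the adjacent labels are unchanged, so (D2) persists.

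We now count, with "marked" and "cell" referring to the old description. Call a bridge *costly* if it has more unmarked endpoints than interior marks. The number of marks grows by at most twice the number of costly bridges. A costly bridge $[a,b]$ has either no interior mark and at least one unmarked endpoint, or one interior mark and two unmarked endpoints. In both cases, every cell that meets $(a,b)$ contains an unmarked endpoint of the bridge.

Since $V$ lies strictly above its chord on $(a,b)$, some $j\in(a,b)$ has $DV(j)<0$. By (D1) and (D2), $j$ lies in a cell whose label $u$ satisfies

$$DP_{tu}(j)\le DV(j)<0.$$

This cell contains an unmarked endpoint $e$ of the bridge. As $e$ is interior to the cell and is a contact point,

$$DP_{tu}(e)=DV(e)\ge D\phi(e)\ge0.$$

Thus $[a,b]$ contains a switch of one of $P_{tt},\dots,P_{tT}$. Two bridges share at most one point, so they cannot contain the same switch. There are therefore at most $\sigma(T-t+1)$ costly bridges. □

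### 2.3. The Algorithm

We use two results of Grötschel et al. (1988). A linear function can be optimized exactly in polynomial time over a polyhedron whose defining inequalities have polynomial length, given a polynomial-time separation routine (Theorem 6.4.9). A finite convex function can be minimized approximately over a box in polynomial time, given a polynomial-time routine for its approximate values (Theorem 4.3.13).

We store a function by its description and its values at the marks. By (D1), it can then be evaluated at any grid point.

**ALGORITHM A.** For $t=T,\dots,1$, with $V=V_t$:

1. Divide the grid into intervals on which $V$ is convex or concave, and list the maximal runs of points where $DV<0$.
2. If $t=1$, return $\min V$.
3. Choose one point $j$ in each run. Find the affine function $\ell\le V$ that maximizes $\ell(j)$, and the zeros $a<j<b$ of $V-\ell$ nearest to $j$.
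4. Use the intervals $[a,b]$ as bridges to update the description, as in Proposition 1.

**PROPOSITION 2.** *Algorithm A computes the grid value of $\min V_1$ exactly, in time polynomial in $T$, $n$, $\log N$, and the length of $p_1,\dots,p_T$.*

PROOF. A point with $DV<0$ is not a contact point. Hence each run lies inside one bridge, and we have seen that each bridge contains a run. At a point inside a bridge, the unique maximizer in Step 3 is the line through the ends of the bridge. Step 3 thus finds exactly the bridges.

Between consecutive marks and breakpoints, $V$ is a single polynomial. By Proposition 1, Step 1 produces polynomially many intervals, and it is carried out by isolating the real roots of polynomially many univariate polynomials. For any affine $\ell$ we can then minimize $V-\ell$ over any subinterval of the grid. On a concave part we inspect the endpoints, and on a convex part we use binary search on first differences. This implements Step 2 and gives a separation routine for the two-variable linear problem in Step 3. A further binary search locates $a$ and $b$.

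It remains to bound the lengths of the numbers. The grid values of all the $p_t$ have a common denominator of polynomial length. Interpolation across $[a,b]$ divides only by $b-a\le N$. A common denominator for all values of all the $V_t$ is therefore the initial one times the product of the lengths of all bridges. By Proposition 1 there are $O(T+\sigma T^3)$ bridges in total, so this denominator has polynomial length. Finally, $|V_t|\le\sum_u\max|p_u|$. □

PROOF OF THEOREM 1. Define the convex function

$$g(y)=y'q+\sup_X E\Big[F_0-\sum_{i=1}^m y_iF_i\Big],\tag{3}$$

where $X$ ranges over all martingales in $I$. Then $g(y)\ge Z(q)$ for every $y$. Because $q$ is interior to $\mathcal Q$, the concave function $Z$ has a supergradient $y^*$ at $q$, and $g(y^*)=Z(q)$.

We can compute a number $B$ of polynomial length that bounds $|Z|$ at $q$ and at the points $q\pm re_i$. In Case (b) this uses $E[X_t^n]\le E[X_T^n]$. The supergradient inequality gives $|y_i^*|\le2B/r$.

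In Case (a), apply Lemma 1 and Proposition 2 to $p_t=\sum_i y_if_{it}-f_{0t}$, with $N\ge TLK/\delta$. This evaluates $g(y)$ within $\delta$ in time polynomial in the input length and $\log(1/\delta)$. Minimizing $g$ over the box $|y_i|\le 2B/r+1$ yields $Z(q)$ within $\varepsilon$.

In Case (b) we run the same procedure on $[0,K]$ for a suitable $K$ of polynomial length. The choice of $K$ and the error estimate are in the Appendix. □

## 3. THE LIMITS OF SEMIDEFINITE OPTIMIZATION

A *spectrahedral shadow*, or *shadow*, is a linear image of the solution set of a linear matrix inequality with real coefficients. Shadows are preserved by affine images and preimages, sums, and closures. The affine functions that are nonnegative on a shadow also form a shadow (see Netzer and Plaumann 2023).

We say that $Z$ has a *semidefinite formulation* on a set $\mathcal D$ if, for some shadow $\mathcal S$,

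$$Z(q)=\sup\{z:(q,z)\in\mathcal S\}\qquad\text{for all }q\in\mathcal D.\tag{4}$$

No limit is placed on the size of the matrices. By the last property of shadows above, (4) also covers problems that minimize $y_0+y'q$ subject to fixed semidefinite constraints. This is the form of Theorem 1 of Bertsimas and Popescu (2002).

From now on $T=2$, and $\mathcal Q_n(I)\subset R^{2n-1}$ is the set of consistent vectors

$$q=\big(E[X_1],\dots,E[X_1^n],\ E[X_2^2],\dots,E[X_2^n]\big).$$

**THEOREM 2 (NO SEMIDEFINITE FORMULATION).** *Let $n\ge6$.*

*(a) If $I$ is $[0,K]$, $[0,\infty)$, or $R$, then neither $\mathcal Q_n(I)$ nor its closure is a shadow.*

*(b) Let $I$ be $[0,K]$ or $[0,\infty)$, let $k$ be interior to $I$, and let $F_0=\max(0,X_1-k)$. Then $Z$ has no semidefinite formulation on the interior of $\mathcal Q_n(I)$.*

Part (a) extends to more dates by projection. The first convex semialgebraic sets that are not shadows were found by Scheiderer (2018). We follow his strategy of extracting uniform sums of squares and then rescaling. Our rescaling takes place where the martingale step shrinks to zero, so fractional powers of the step must be allowed. Substitutions of powers play a similar role in Bodirsky et al. (2022). The new ingredients are the inequalities of §3.1 and the polynomial of §3.2.

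### 3.1. A Family of Calendar Inequalities

In Part (a), fix any $k>0$ interior to $I$. Let $J=(k/2,3k/4)$ and

$$h(\xi)=(\xi-2)(\xi-3)(\xi-4).$$

If $I=R$, put $w=1$. Otherwise let $w$ be the monic polynomial of degree $n-6$ with double roots at $\lfloor (n-6)/2\rfloor$ distinct points of $(0,k/4)$ and, if $n$ is odd, a simple root at $0$. Thus $w\ge0$ on $I$ and $w>0$ on $[k/4,\infty)$.

Take $x_0\in J$ and $\delta>0$ with $[x_0-\delta,x_0+4\delta]\subset J$. Writing $\xi=(x-x_0)/\delta$, define

$$s(x)=h(\xi)^2w(x),\qquad \kappa_\delta=\min_{|\xi|<1}\frac{s(x)}{(1-\xi^2)^2},\qquad p(x)=\kappa_\delta(\xi^2-1)^2.$$

The minimum is positive and is attained at some $\xi^*\in(-1,1)$. The expression

$$\ell_{x_0,\delta}(q)=E[s(X_1)+p(X_2)-p(X_1)]$$

is an affine function of $q$.

**LEMMA 2.** *The function $\ell=\ell_{x_0,\delta}$ is nonnegative on $\mathcal Q_n(I)$. In the setting of Theorem 2(b), there is $\gamma>0$ such that $\gamma Z\le\ell$ on $\mathcal Q_n(I)$, with equality at an interior point $q^*$.*

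PROOF. The function $\kappa_\delta\max(0,\xi^2-1)^2$ is a convex minorant of $p$. Jensen's inequality gives

$$\ell(q)\ge E[\psi(X_1)],\qquad \psi(x)=s(x)-\kappa_\delta\max(0,1-\xi^2)^2.$$

By the choice of $\kappa_\delta$, we have $\psi\ge0$ on $I$.

For the second assertion, let $\gamma$ be the minimum of $s(x)/(x-k)$ over $x\in I$ with $x>k$. It is positive and is attained at some $x^*$. Since $\psi=s$ to the right of $k$, we have $\psi(x)\ge\gamma\max(0,x-k)$. Hence $\ell\ge\gamma Z$.

The equality $\ell=\gamma E[F_0]$ holds for the constant martingale at each root of $s$, for the constant martingale at $x^*$, and for the fair step from $x_0+\delta\xi^*$ to $x_0\pm\delta$. Let $q^*$ be the moment vector of their equally weighted mixture. Then $\ell(q^*)=\gamma Z(q^*)$.

Suppose $q^*$ is not interior. Then some nonconstant affine function is nonnegative on $\mathcal Q_n(I)$ and vanishes at $q^*$, and hence on each component of the mixture. Write it as $E[\tilde s(X_1)+\tilde p(X_2)-\tilde p(X_1)]$, with polynomials of degree at most $n$.

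Constant martingales show that $\tilde s\ge0$ on $I$ and that $\tilde s$ vanishes at $x^*$ and at the roots of $s$. Its zeros interior to $I$ are at least double. It therefore has at least $n+1$ zeros with multiplicity, so $\tilde s=0$. Now $\tilde p$ satisfies Jensen's inequality for every fair step, so it is convex on $I$. Equality for one nontrivial step makes it affine on an interval, and hence affine. The affine function of $q$ is then zero, a contradiction. □

### 3.2. A Polynomial That Is Not a Sum of Squares

For $x\in J$ and $0<b<k/4$, let $q(x,b)\in\mathcal Q_n(I)$ be the moment vector of the fair step from $x$ to $x\pm b$. Expanding $p$ gives

$$\ell_{x_0,\delta}\big(q(x_0+\delta\xi,\ \delta\beta)\big)=h(\xi)^2w(x_0+\delta\xi)+\kappa_\delta\,\beta^2(6\xi^2-2+\beta^2).\tag{5}$$

As $\delta\to0$, the right side tends to $w(x_0)G(\xi,\beta)$, where

$$G(\xi,\beta)=h(\xi)^2+\kappa\,\beta^2(6\xi^2-2+\beta^2),\qquad \kappa=\min_{|\xi|<1}\frac{h(\xi)^2}{(1-\xi^2)^2}>0.$$

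**LEMMA 3.** *For no integer $d\ge1$ is $G(\xi,\tau^d)$ a sum of squares of real polynomials in $\xi,\tau,\tau^{-1}$.*

PROOF. Suppose $G(\xi,\tau^d)=\sum_i g_i^2$, with $g_i=\sum_j g_{ij}(\xi)\tau^j$. In a sum of real squares, the terms of lowest or highest weighted degree cannot cancel. Hence no negative power of $\tau$ occurs.

Give $\xi$ weight $2d$ and $\tau$ weight $3$. Then $G(\xi,\tau^d)$ has weighted degree $12d$, so each $g_i$ has weighted degree at most $6d$. In particular, $\deg g_{id}\le1$.

At a root $\xi$ of $h$ we have $\sum_i g_i^2=\kappa(6\xi^2-2)\tau^{2d}+\kappa\tau^{4d}$. Thus $g_{ij}(\xi)=0$ for $j<d$, and

$$\sum_i g_{id}(\xi)^2=\kappa(6\xi^2-2),\qquad \xi=2,3,4.$$

Both sides have degree at most two, so they agree identically. At $\xi=0$ the right side is negative, a contradiction. □

### 3.3. Proof of Theorem 2

We need a standard version of Puiseux's theorem with a parameter (compare Pawłucki 1984). A proof is in the Appendix.

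**LEMMA 4.** *Given finitely many semialgebraic functions on $J\times(0,k/4)$, there are $x_0\in J$ and integers $d\ge1$, $\nu\ge0$ with the following property. For each of these functions $u$, the function $\tau^\nu u(x_0+\xi,\tau^d)$ agrees with a convergent power series in $(\xi,\tau)$ for small $|\xi|$ and small $\tau>0$.*

**PROPOSITION 3.** *There is no shadow that contains all the vectors $q(x,b)$ and on which all the functions $\ell_{x_0,\delta}$ are nonnegative.*

PROOF. Suppose that the image of $\{v:A(v)\succeq0\}$ is such a shadow. Restrict $v$ to the affine hull of this set and remove the common kernel of the matrices. The inequality is then strictly feasible. By semidefinite duality, every affine function that is nonnegative on its solutions equals $c+\operatorname{tr}(YA(v))$ for some $c\ge0$ and $Y\succeq0$.

By semialgebraic choice (Bochnak et al. 1998), select a feasible $v(x,b)$ above $q(x,b)$ that depends semialgebraically on $(x,b)$. Let $U$ be the span of the constant $1$ and the entries of $A(v(x,b))^{1/2}$. Since $\operatorname{tr}(YA)$ is the sum of the squared entries of $Y^{1/2}A^{1/2}$, every function $\ell_{x_0,\delta}(q(x,b))$ is a sum of squares of elements of $U$. The finite-dimensional space $U$ does not depend on $x_0$ or $\delta$.

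Choose $x_0$ and $d$ by Lemma 4, and regard the elements of $U$ as series in $\xi$ and $\tau$. Give $\xi^a\tau^j$ the order $a+j/d$. The terms of lowest order in a nonzero series form a polynomial in $\xi,\tau,\tau^{-1}$, its initial form. Take a basis $u_1,\dots,u_M$ of this space of series that is adapted to the filtration by order. Its initial forms $\hat u_1,\dots,\hat u_M$ are linearly independent. If $\omega_i$ is the order of $u_i$, then for fixed $\xi\in R$ and $\tau>0$,

$$u_i^\delta(\xi,\tau):=\delta^{-\omega_i}u_i(x_0+\delta\xi,\ \delta\tau^d)\longrightarrow\hat u_i(\xi,\tau)\qquad(\delta\to0).$$

With $\beta=\tau^d$, the left side of (5) equals $(u^\delta)'C_\delta u^\delta$ for some matrix $C_\delta\succeq0$.

Choose $M$ points at which the vectors $\hat u$ are linearly independent, and let $W_\delta$ have the values of $u^\delta$ at these points as its columns. Then $W_\delta$ tends to an invertible matrix. The positive semidefinite matrix $W_\delta'C_\delta W_\delta$ has bounded diagonal by (5). Hence $C_\delta$ is bounded, and a subsequence converges to some $C\succeq0$. In the limit,

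$$w(x_0)\,G(\xi,\tau^d)=\hat u'C\hat u,$$

which contradicts Lemma 3. □

PROOF OF THEOREM 2. Part (a) follows from Proposition 3 and the first assertion of Lemma 2.

For Part (b), suppose that (4) holds on the interior of $\mathcal Q_n(I)$. Take $\ell$, $\gamma$, and $q^*$ from Lemma 2, and let $(q,z)\in\mathcal S$. For small $\eta>0$, the point $(1-\eta)q^*+\eta q$ is interior. Convexity of $\mathcal S$ and Lemma 2 give

$$\gamma\big((1-\eta)Z(q^*)+\eta z\big)\le\gamma Z\big((1-\eta)q^*+\eta q\big)\le(1-\eta)\ell(q^*)+\eta\,\ell(q).$$

Since $\gamma Z(q^*)=\ell(q^*)$, we obtain $\gamma z\le\ell(q)$ on all of $\mathcal S$.

This inequality also holds on the shadow $\mathcal S'$ obtained by adding the ray $\{(0,z):z\le0\}$ to $\mathcal S$ and taking the closure. Thus every $\ell_{x_0,\delta}$ is nonnegative on the closed shadow $\{q:(q,0)\in\mathcal S'\}$. Because $Z\ge0$, this shadow contains the interior of $\mathcal Q_n(I)$. That interior is nonempty by Lemma 2, so the shadow contains all of $\mathcal Q_n(I)$. This contradicts Proposition 3. □

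## 4. A SEMIDEFINITE DESCRIPTION FOR FOUR MOMENTS

We now allow negative prices and show that the number six in Theorem 2(a) cannot be lowered. Write $m_j=E[X_1^j]$ and $\Delta_j=E[X_2^j]-m_j$.

**THEOREM 3 (THE THRESHOLD ON THE LINE).** *The closure of $\mathcal Q_4(R)$ consists of the vectors for which there exist $v_1,v_2,v_3$ with*

$$\begin{bmatrix}1&m_1&m_2&\Delta_2\\ m_1&m_2&m_3&v_1\\ m_2&m_3&m_4&v_2\\ \Delta_2&v_1&v_2&v_3\end{bmatrix}\succeq0,\quad
\begin{bmatrix}\Delta_2&v_1\\ v_1&v_2\end{bmatrix}\succeq0,\quad
\begin{bmatrix}\Delta_2&\Delta_3-v_1\\ \Delta_3-v_1&\Delta_4-2v_2-v_3\end{bmatrix}\succeq0.\tag{6}$$

*The closure of $\mathcal Q_n(R)$ is a shadow if and only if $n\le5$.*

PROOF. Given a martingale, let $V$ be the variance of $X_2$ conditional on the information at Date 1. Put $v_1=E[VX_1]$, $v_2=E[VX_1^2]$, and $v_3=E[V^2]$. The first two matrices in (6) are the second-moment matrices of $(1,X_1,X_1^2,V)$ and $\sqrt V(1,X_1)$. The third is the expected conditional covariance matrix of $(X_2,X_2^2)$. So (6) is necessary. The set it defines is closed, because the $v_i$ remain bounded when $q$ does.

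Conversely, assume (6). Define a linear functional on polynomials in $(x,y)$ of degree at most four by assigning to

$$1,\quad x^j,\quad y^2,\quad xy^2,\quad x^2y^2,\quad y^4$$

the values $1,m_j,\Delta_2,v_1,v_2,v_3$, and zero to monomials odd in $y$. The first two conditions say that it is nonnegative on squares. Every nonnegative bivariate polynomial of degree at most four is a sum of squares (Hilbert 1888). By separation, the functional is a limit of expectations under finitely supported laws of a pair $(X_1,Y)$. Put $V=Y^2+\eta$, with $\eta>0$ tending to zero along the sequence.

Let $C$ be an independent random variable, known at Date 1. Let $X_2$ be the fair step from $X_1$ to the two roots of

$$(x-X_1)(x+X_1-C)=V,$$

which lie on opposite sides of $X_1$. Then $X_2^2=CX_2+X_1^2-CX_1+V$. Hence the conditional variance is $V$, and the expected conditional covariance matrix of $(X_2,X_2^2)$ is

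$$E[V]\begin{bmatrix}1&E[C]\\E[C]&E[C^2]\end{bmatrix}.$$

By the choice of $C$, this can be any positive semidefinite matrix with upper left entry $E[V]>0$. Since $E[V]\to\Delta_2$, we can make it converge to the third matrix in (6). The moment vectors then converge to $q$.

The cases $n\le3$ follow by projection and closure. For $n=5$, consider any valid inequality $E[s(X_1)+p(X_2)-p(X_1)]\ge0$. Constant martingales give $s\ge0$, so $\deg s\le4$. Fair steps from $0$ to $\{-1,a\}$ and to $\{1,-a\}$, with $a\to\infty$, give $\deg p\le4$. The fifth moments are therefore unconstrained in the closure. The cases $n\ge6$ are Theorem 2(a). □

## 5. CONCLUDING REMARKS

With one date, moment bounds are tractable because they are semidefinite problems. With several dates they remain tractable under the assumptions of Theorem 1, because the iterated convex envelopes have few pieces. An exact semidefinite formulation, however, is already impossible for two dates and six moments. In particular, no fixed level of any semidefinite hierarchy of the form (4) is exact for all such data.

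We have not determined whether semidefinite descriptions exist for $n\le5$ when prices must be nonnegative or when there are more than two dates. Our algorithm relies on the ellipsoid method, and we have not tested it numerically.

## APPENDIX

PROOF OF THEOREM 1(b). Write $g_K$ for the function (3) with martingales restricted to $[0,K]$. Since $g_K(y^*)\le g(y^*)=Z(q)$, the procedure of Case (a) finds $y$ with $|y_i|\le2B/r+2$ and $g_K(y)\le Z(q)+\varepsilon/2$. Let $\eta=\varepsilon/(4+4q_m)$. It suffices to choose $K$ so that every such $y$ satisfies

$$Z(q)\le g_K(y)+2\eta q_m.\tag{7}$$

Put $p_t=\sum_i y_if_{it}-f_{0t}$ and $P_t=p_t+\dots+p_T$. We can compute a number $C\ge1$ of polynomial length, independent of $K$ and $y$, with three properties:

- All breakpoints are at most $C$.
- The absolute coefficients of each piece of each $P_t$ sum to at most $C$.
- $E[\sum_tp_t(X_t)]\ge y'q-g_K(y)\ge-C$ for every martingale in $[0,K]$.

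Set $C'=C+2$, $\lambda=7TC'/\eta$, and $K=\lambda^{T+2}$.

Let $a_t$ be the coefficient of $x^n$ in the last piece of $P_t$. Consider the martingale that equals $1$ before date $t$, makes a fair jump to $\{0,K\}$ at date $t$, and then stays. It gives

$$-C\le3C+a_tK^{n-1}+CK^{n-2},$$

so $a_t\ge-5C/K\ge-\eta$.

Now add $2\eta x^n$ to $p_T$, keeping the notation. The leading coefficients become at least $\eta$, and the coefficient sums at most $C'$. On $[\lambda,\infty)$, every $P_t$ is then nonnegative and increasing, with $P_t''(x)\ge\eta x^{n-2}$.

Run (2) on $[0,K]$, and put $R_t=\lambda^{T-t+1}$. We claim that

$$V_t=P_t\text{ on }[R_t,K],\qquad V_t\ge-2(T-t+1)C'R_t^n,\qquad \phi_t=P_t\text{ on }[\lambda R_t,K].$$

We use backward induction. The first assertion is trivial for $t=T$, and otherwise follows from the third at date $t+1$. The second follows from the first, from $|p_t|\le2C'R_t^n$ on $[0,R_t]$, and from the second at date $t+1$.

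For the third, take the tangent to $P_t$ at a point of $[\lambda R_t,K]$. By convexity it lies below $V_t$ on $[R_t,K]$. It is increasing, and its value at $R_t$ is at most

$$C'R_t^n-\tfrac12\eta(\lambda-1)^2R_t^n\le-2TC'R_t^n.$$

It therefore lies below $V_t$ on $[0,R_t]$ as well, which proves the claim.

Extend $V_t$ and $\phi_t$ beyond $K$ by $P_t$. The $\phi_t$ remain convex, the relations $\phi_t\le V_t=p_t+\phi_{t+1}$ persist, and $\min V_1$ is unchanged. The Jensen argument of Lemma 1 now applies to martingales in $[0,\infty)$. Adding $2\eta x^n$ did not decrease the minimum on $[0,K]$, so

$$Z(q)\le g(y+2\eta e_m)\le y'q+2\eta q_m-\min V_1\le g_K(y)+2\eta q_m.$$

This is (7). □

PROOF OF LEMMA 4. Outside an algebraic curve, the given functions are continuous and are roots of a nonzero polynomial $\Phi(x,b,u)$ that is square-free in $u$. Multiply an equation of this curve by the leading coefficient and the discriminant of $\Phi$ with respect to $u$. Write the product as $b^a\Psi(x,b)$ with $\Psi(x,0)\not\equiv0$, and choose $x_0\in J$ with $\Psi(x_0,0)\ne0$.

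Take a small complex bidisc around $(x_0,0)$ and remove $\{b=0\}$. Over this set the roots of $\Phi$ form a finite unramified covering. The fundamental group is infinite cyclic, so for some $d$ the substitution $b=\tau^d$ makes all the roots single-valued and holomorphic. The leading coefficient of $\Phi$ is a power of $b$ times a nonvanishing function. Hence, for some $\nu$, each root times $\tau^\nu$ is bounded, and it extends holomorphically across $\tau=0$. On the connected real region $\tau>0$, each given function is a continuous root, so it coincides with one of these branches. □
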